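\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,geometry,hyperref,cite}
\usepackage{algorithm,algpseudocode}

\newcommand{\innp}[1]{\left\langle #1 \right\rangle}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\ones}{\mathds{1}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}

\theoremstyle{plain}\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Smoothed Packing LPs Take $\widetilde{\Theta}(\frac{1}{\epsilon^2})$ Parallel Iterations:\\
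No Acceleration under Local Multiplicative Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Width-independent solvers for packing linear programs typically minimize a steep penalty function that is smooth only locally and multiplicatively. Diakonikolas and Orecchia \cite{DO17} observed that the resulting $\widetilde{O}(\frac{1}{\epsilon^2})$ iteration count is an unaccelerated rate, and asked whether it can be accelerated. We prove that the minimization of their objective cannot be. It takes $\Omega(\frac{\log n}{\epsilon^2})$ rounds, even for randomized algorithms that in every round evaluate derivatives of any fixed order, to inverse-polynomial precision, at $\exp(n^{\Omega(1)})$ points. For the class of all objectives with multiplicative smoothness $\frac1\alpha$, we show that the complexity under exact local oracles is $\widetilde{\Theta}(\frac{1}{\alpha\epsilon})$, so this class has no analogue of Nesterov's acceleration. Both results follow from a bound that is tight up to a constant factor: if each query reveals the congestion on a whole multiplicative trust region of ratio $e^{\gamma}$, then packing takes $\Theta(\frac{\log n}{\gamma\epsilon})$ rounds. The obstacle is specific to packing. Given access to the constraints that are within $\epsilon$ of being tight, packing takes $\Theta(\frac{\log n}{\epsilon^2})$ rounds, while covering takes only $\widetilde{O}(\frac1\epsilon)$.
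\end{abstract}

\section{Introduction}\label{sec:intro}

After rescaling, a packing linear program (LP) and its dual covering LP read
\begin{align}
&\max\{\innp{\ones,\vx} : \mA\vx\le\ones,\ \vx\ge\zeros\},\tag{P}\label{eq:P}\\
&\min\{\innp{\ones,\vy} : \mA^T\vy\ge\ones,\ \vy\ge\zeros\},\tag{C}\label{eq:C}
\end{align}
where $\mA\in\mathbb{R}_+^{m\times n}$ has no zero column and its non-zero entries lie in $[1,W]$. The number $W$ is the width. We are interested in solutions of relative error $\epsilon$, and in solvers that are width-independent, meaning that their iteration count is poly-logarithmic in $m$, $n$ and $W$.

The standard way to build such a solver is to replace the constraints by a steep penalty and follow its gradient \cite{AK09,AO15,DO17}. Diakonikolas and Orecchia \cite{DO17} use
\begin{equation}\label{eq:falpha}
f_\alpha(\vx)=-\innp{\ones,\vx}+\frac{\alpha}{1+\alpha}\sum_{i=1}^m(\mA\vx)_i^{\frac{1+\alpha}{\alpha}},
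\end{equation}
with $\alpha=\frac{\epsilon/4}{\log(mnW/\epsilon)}$, and minimize it in $O(\frac{\log^2(mnW/\epsilon)}{\epsilon^2})$ iterations. Their analysis rests on \emph{local multiplicative smoothness}: under small multiplicative steps, $f_\alpha$ behaves like a $\frac1\alpha$-smooth function. From this viewpoint their bound is the unaccelerated rate $\widetilde{O}(\frac{1}{\alpha\epsilon})$, and they asked for an accelerated algorithm. The analogy with ordinary smoothness predicts $\widetilde{O}(\frac{1}{\sqrt{\alpha\epsilon}})=\widetilde{O}(\frac1\epsilon)$ iterations. So does the sequential method of Allen-Zhu and Orecchia \cite{AO19}, which evaluates $\widetilde{O}(\frac n\epsilon)$ partial derivatives of a similar penalty.

The LPs themselves were recently solved in $\widetilde{O}(\frac1\epsilon)$ parallel iterations by Diakonikolas and Kornowski \cite{DK26}. Their algorithm abandons the packing penalty for a game built from the logarithms of the covering constraints. It therefore leaves open the optimization question behind \cite{DO17}. Can $f_\alpha$ be minimized at an accelerated rate? More generally, does multiplicative smoothness permit acceleration, as ordinary smoothness does?

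We answer both questions negatively. Our lower bounds hold for randomized algorithms with unlimited computation that make $Q$ queries per round, where $Q$ may be as large as $\exp(n^{\Omega(1)})$. They hold even for estimating the optimal value. They are matched, exactly or up to a logarithmic factor, by deterministic algorithms with one query per round. The table gives the number of rounds for $m,W\le\mathrm{poly}(n)$ and large $n$, with $Z=\frac{\log(nQ)}{\alpha\epsilon}$.

\begin{center}\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{p{6.3cm}|c|c|c}
What a query at $\vx$ reveals & Lower bound & Upper bound & Theorems\\\hline
Derivatives of the penalty in \eqref{eq:falpha} up to a fixed order, with relative error $\delta\in[n^{-O(1)},\frac\epsilon8]$ &
$\Omega\big(\frac{\log n}{\alpha\epsilon\log(Z/\delta)}\big)$ & $O\big(\frac{\log n}{\alpha\epsilon}\big)$ & \ref{thm:falpha}, \ref{thm:upper-smooth}\\
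Any exact local information about an objective with multiplicative smoothness $\frac1\alpha$ &
$\Omega\big(\frac{\log n}{\alpha\epsilon\log Z}\big)$ & $O\big(\frac{\log n}{\alpha\epsilon}\big)$ & \ref{thm:class}, \ref{thm:upper-smooth}\\
The congestion $\|\mA\vx'\|_\infty$ for all $\vx'$ with $\vx\le\vx'\le e^\gamma\vx$ &
$\Omega\big(\frac{\log n}{\gamma\epsilon}\big)$ & $O\big(\frac{\log n}{\gamma\epsilon}\big)$ & \ref{thm:main}, \ref{thm:upper-tr}
\end{tabular}
\end{center}

For the value $\alpha=\Theta(\frac{\epsilon}{\log n})$ of \cite{DO17}, the first line is $\Omega(\frac{\log n}{\epsilon^2})$ at any inverse-polynomial precision. With $Q=\mathrm{poly}(n)$ and $\delta=\mathrm{poly}(\epsilon)$, it matches the iteration count of \cite{DO17}, including both logarithms, up to a factor $O(\log\frac{\log n}{\epsilon})$. These are oracle lower bounds, and they do not restrict algorithms such as \cite{DK26} that multiply $\mA$ and $\mA^T$ by arbitrary vectors. They show that a change of formulation was necessary. They also suggest why the covering side is a good place to make it: the oracle that reveals all nearly tight constraints forces $\frac{1}{\epsilon^2}$ rounds for packing, but allows $\widetilde{O}(\frac1\epsilon)$ for covering (Proposition~\ref{prop:covering}).

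All three lower bounds come from one instance, a chain of $\Theta(\frac1\epsilon)$ blocks of variables. An optimal solution puts a unit of mass on a small hidden set in each block. The constraint linking a block to the next one keeps slack $\Omega(\epsilon)$ until a query puts mass on the hidden set, and this constraint is what tells the algorithm where to look in the next block. Inside a block, the hidden set is mixed with $\Theta(\frac{\log n}{\gamma})$ \emph{traps}, which are sets of tiny capacity and geometrically decreasing size. A query that cannot tell the traps apart overloads the largest one, and that overload conceals everything else. The traps must therefore be removed one per round, and the blocks visited one after another, so the two counts multiply.

\subsection{Related Work}

Width-independent parallel solvers originate with Luby and Nisan \cite{LN93}, whose iteration count is $\widetilde{O}(\epsilon^{-4})$. See \cite{You01} for mixed packing and covering and \cite{AK09} for a stateless distributed algorithm. The count was reduced to $\widetilde{O}(\epsilon^{-2})$ in \cite{AO15,MRWZ16,DO17}, and to $\widetilde{O}(\epsilon^{-1})$ in \cite{DK26} and in independent work discussed there.

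The closest lower bound is also in \cite{DK26}: deterministic algorithms need $\Omega(\frac{\log(1/\epsilon)}{\epsilon})$ matrix-vector products. A gradient of $f_\alpha$ costs two products, and to our knowledge this was the best lower bound for minimizing $f_\alpha$. Klein and Young \cite{KY15} prove a bound of order $\epsilon^{-2}$ times the width for Dantzig--Wolfe methods. Their linear optimization oracle is too weak to support width-independent algorithms, whereas each of our oracles supports one.

Acceleration is known to fail under relative smoothness, by Dragomir, Taylor, d'Aspremont and Bolte \cite{DTAB22}, and under smoothness relative to the entropy, by Aguirre and Ostrovskii \cite{AgOs26}. In those settings the error is additive, and scaling the objective trades the smoothness constant against the error, so there is only one parameter. Our $\alpha$ and $\epsilon$ are both invariant under scaling, and the factors $\frac1\alpha$ and $\frac1\epsilon$ need separate mechanisms. Oracles that optimize over $\ell_2$ and $\ell_p$ balls are studied in \cite{CJJ20,ABJS24}. There the dependence on the accuracy is logarithmic, while for multiplicative trust regions we find that it is polynomial.

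We borrow two general techniques. Concealing random linear pieces behind one another, so that one is found per round, is due to Nemirovski \cite{Nem94}; see also \cite{BJLLS19,DG20}. Passing from non-smooth to smooth hard instances by a local smoothing is due to Guzm\'an and Nemirovski \cite{GN15}.

\subsection{Notation and Preliminaries}

\paragraph{Notation.} Logarithms are natural, vector inequalities are element-wise, and $n\ge3$. For a set $S$ of coordinates, $\ones_S$ is its indicator vector and $\vx(S)=\sum_{j\in S}x_j$. The \emph{congestion} of $\vx\ge\zeros$ is $N_\mA(\vx)=\max_i(\mA\vx)_i$. The optimal value $\opt=\opt(\mA)$ of \eqref{eq:P} satisfies
\begin{equation}\label{eq:opt}
1/\opt(\mA)=\min\{N_\mA(\vx):\vx\ge\zeros,\ \innp{\ones,\vx}=1\}.
\end{equation}
From now on $\alpha\in(0,1]$ is a free parameter in \eqref{eq:falpha}, and $q=1+\frac1\alpha$.

\paragraph{Parallel Algorithms.} In each round, a \emph{$Q$-parallel algorithm} submits at most $Q$ queries in $\mathbb{R}^n_+\setminus\{\zeros\}$, chosen as any function of its random coins and of the earlier answers. It must succeed with probability at least $2/3$ on every input. It \emph{$\epsilon$-estimates} \eqref{eq:P} if it returns a number within $\epsilon\,\opt$ of $\opt$. It \emph{$\epsilon$-solves} \eqref{eq:P} if it returns a non-zero $\vx\ge\zeros$ with $\innp{\ones,\vx}/N_\mA(\vx)\ge(1-\epsilon)\opt$. For a function $f$ on $\mathbb{R}^n_+$ with minimum $f^*<0$, the corresponding tasks are to return a number within $\epsilon|f^*|$ of $f^*$, and to return a point with $f(\vx)\le(1-\epsilon)f^*$.

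\paragraph{The Trust-Region Oracle.} We prove one lower bound against a generous oracle, and then use that oracle to simulate the others.

\begin{definition}\label{def:oracle}
Let $\gamma,\sigma\ge0$. Row $i$ of $\mA$ is \emph{visible} at $\vx$ if $(\mA\vx')_i\ge e^{-\sigma}N_\mA(\vx')$ for some $\vx'$ with $\vx\le\vx'\le e^\gamma\vx$. The \emph{$(\gamma,\sigma)$-oracle} returns the index and all entries of every visible row.
\end{definition}

The $(\gamma,0)$-oracle determines $N_\mA$ on the whole box $[\vx,e^\gamma\vx]$. The $(0,\sigma)$-oracle returns the rows whose load at $\vx$ is within a factor $e^{\sigma}$ of the largest. It can be simulated by the $(\sigma,\sigma)$-oracle. In turn it can simulate the $(\sigma,0)$-oracle, because a row that attains $N_\mA$ somewhere in $[\vx,e^\sigma\vx]$ has load at least $e^{-\sigma}N_\mA(\vx)$ at $\vx$.

\paragraph{Multiplicative Smoothness.} The following class abstracts the properties of $f_\alpha$. We impose a global form of the smoothness used in \cite{DO17}, which makes the class smaller and the lower bound stronger.

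\begin{definition}\label{def:class}
The class $\cS_\alpha(n,W)$ consists of the functions $f(\vx)=F(\vx)-\innp{\ones,\vx}$ on $\mathbb{R}^n_+$ such that $F$ is convex, non-decreasing, homogeneous of degree $q$ and differentiable at every $\vx>\zeros$, $1\le qF(\ve_j)\le W^q$ for all $j$, and
\begin{equation}\label{eq:ms}
F(\vx')\le\frac1q\sum_{j=1}^n x_j\nabla_jF(\vx)\Big(\frac{x_j'}{x_j}\Big)^q\qquad\text{for all }\vx>\zeros,\ \vx'\ge\zeros.
\end{equation}
An oracle for this class is \emph{local} if it gives the same answer at $\vx$ for any two members that agree on a neighborhood of $\vx$ in $\mathbb{R}^n_+$.
\end{definition}

Euler's identity $\innp{\nabla F(\vx),\vx}=qF(\vx)$ shows that \eqref{eq:ms} is tight at $\vx'=\vx$. The function $\|\vx\|_F=(qF(\vx))^{1/q}$ is monotone and positively homogeneous with convex sublevel sets, so it is subadditive. It is therefore Lipschitz, with
\begin{equation}\label{eq:norm}
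\|\vx\|_\infty\le\|\vx\|_F\le W\innp{\ones,\vx},
\end{equation}
and $f$ attains a negative minimum. In the language of Banach lattices, \eqref{eq:ms} says that this norm is $q$-concave \cite{LT79}.

\begin{proposition}\label{prop:smoothing} The following hold.
\begin{enumerate}
\item (Membership.) $f_\alpha\in\cS_\alpha(n,mW)$.
\item (Local smoothness, as in \cite{DO17}.) If $f\in\cS_\alpha(n,W)$, $\vx>\zeros$ and $x_j'=(1+\beta_j)x_j$ with $|\beta_j|\le\alpha/2$, then
$f(\vx')-f(\vx)\le\sum_jx_j\big(\beta_j\nabla_jf(\vx)+\frac1\alpha\beta_j^2(1+\nabla_jf(\vx))\big)$.
\item\label{it:approx} (Approximation.) For $\vx\ne\zeros$, $-(1+\alpha)f_\alpha(\vx)\le(\innp{\ones,\vx}/N_\mA(\vx))^{1+\alpha}$. Moreover,
$m^{-\alpha}\opt^{1+\alpha}\le(1+\alpha)|f_\alpha^*|\le\opt^{1+\alpha}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Jensen's inequality gives $(\mA\vx')_i^q\le(\mA\vx)_i^{q-1}\sum_jA_{ij}x_j(x_j'/x_j)^q$. Summing over $i$ proves \eqref{eq:ms}, and the other conditions in Part 1 are immediate. For Part 2, substitute into \eqref{eq:ms} the Taylor bound $(1+\beta)^q\le1+q\beta+q\beta^2/\alpha$, which holds because $(1+\alpha/2)^{q-2}\le2$. For Part 3, a direct calculation gives
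\[
\min_{s\ge0}f_\alpha(s\vx)=-\frac{1}{1+\alpha}\Big(\frac{\innp{\ones,\vx}}{\|\mA\vx\|_q}\Big)^{1+\alpha}.
\]
Now use $N_\mA(\vx)\le\|\mA\vx\|_q\le m^{1/q}N_\mA(\vx)$ and $(1+\alpha)/q=\alpha$.
\end{proof}

\section{Hard Instances and Lower Bound Analysis}\label{sec:lower}

The construction takes parameters $n,Q,\gamma,\epsilon$ that satisfy
\begin{equation}\label{eq:range}
0<\epsilon\le\frac1{64},\qquad0<\gamma\le\frac{\log n}{20},\qquad P:=\frac{\log(nQ)}{\sigma}\le n^{1/25},\quad\text{where }\sigma:=\min\{\gamma,\epsilon\}.
\end{equation}
Algorithm~\ref{algo:hard} (\textsc{HardPackingLP}) samples two matrices that differ only in their last row. We will show that their optimal values are far apart, and that the last row stays invisible for $R$ rounds.

\begin{algorithm}[ht]
\caption{\textsc{HardPackingLP}$(n,Q,\gamma,\epsilon)$}\label{algo:hard}
\begin{algorithmic}[1]
\State $M=\lfloor\frac{1}{32\epsilon}\rfloor-1$, \ $K=\lfloor\frac{\log n}{10\gamma}\rfloor-1$, \ $R=M(K+1)$, \ $h=8R$, \ $\Lambda=\frac{2h^2e^{2\gamma}}{\sigma^2}\log(40QR^2)$
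\State Split $\{1,\dots,n\}$ into fixed blocks $V_0,\dots,V_M$, each of size at least $\lfloor\frac{n}{M+1}\rfloor$
\State Independently give each $j\notin V_0$ label $k$ with probability $e^{-5\gamma k}/h$, for $1\le k\le K+1$, and label $0$ with the remaining probability
\State $S_{t,k}=\{j\in V_t:j\text{ has label }k\}$ and $G_t=S_{t,K+1}$ for $t\ge1$; \ $G_0=V_0$
\State Public rows: $\ones_{V_t}$ for $0\le t\le M$, \ $\Lambda\ve_j$ for $1\le j\le n$, and $n-M-R-2$ zero rows
\For{$t=1,\dots,M$}
\State Link row $(t,0)$: \ $\ones_{G_{t-1}}+(1-\frac1{2M})\ones_{S_{t,0}}$
\State Trap rows $(t,k)$ for $k=1,\dots,K$: \ $h\ones_{S_{t,k}}$
\EndFor
\State Let $\mB^+$ and $\mB^-$ have these rows and one last row: $\zeros$ in $\mB^+$, and $h\ones_{G_M}$ in $\mB^-$
\State\Return $\mA^\pm=(M+1)\mB^\pm+\ones\ones^T$
\end{algorithmic}
\end{algorithm}

The link rows, the trap rows and the last row are called \emph{secret}. We number them $1,\dots,R+1$ in the order of their creation. Let $\mB^{[s]}$ and $\mA^{[s]}$ be the submatrices formed by the public rows and the first $s\le R$ secret rows. Let $\cH$ be the set of all matrices $\mA^+,\mA^-$ that can be returned.

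We record the sizes of the parameters. By \eqref{eq:range}, $M,K\ge1$, $M\ge\frac{1}{96\epsilon}$ and $K+1\ge\frac{\log n}{15\gamma}$. Also $P\ge64$, $M+1\le P/32$, $K+1\le P/10$, and $\log(40QR^2)\le\log Q+4\log P\le P$. Hence
\begin{equation}\label{eq:sizes}
R\ge\frac{\log n}{1440\,\gamma\epsilon},\qquad R+1\le h\le\frac{P^2}{40},\qquad h\le\Lambda\le\frac{e^{2\gamma}P^7}{2}.
\end{equation}
So every matrix in $\cH$ has size $2n\times n$, has at most $P^2$ secret rows, and has all its entries in $[1,e^{2\gamma}P^8]\subseteq[1,n]$.

\subsection{The Links and the Gap in the Optimal Value}

The links force a solution that fills every block to keep most of its mass on the sets $G_t$, all the way to $G_M$. The last row of $\mB^-$ forbids this.

\begin{lemma}\label{lemma:gap}(Value gap.)
With probability at least $39/40$, $\opt(\mA^+)\ge(1+6\epsilon)\opt(\mA^-)$.
\end{lemma}
\begin{proof}
Every block has at least $n/P\ge\Lambda$ elements, and $e^{5\gamma(K+1)}\le\sqrt n$. By \eqref{eq:range}, $\sqrt n\ge e^{2\gamma}P^{10}$. Therefore $\mathbb{E}|G_t|\ge\sqrt n/P^3\ge2\Lambda$ for $t\ge1$. By the Chernoff bound, all the sets $G_t$ have at least $\Lambda$ elements, except with probability $Me^{-\Lambda/4}\le1/40$. In that case, spreading one unit of mass uniformly over each $G_t$ is feasible for $\mB^+$. It fills every block, so $\opt(\mB^+)=M+1$.

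Now let $\vx\ge\zeros$ satisfy $\mB^-\vx\le\ones$, and define
\[
d_t=1-\vx(G_t),\qquad\ell_t=1-\vx(V_t)\ge0,\qquad\rho=1-\tfrac{1}{2M}.
\]
Then $d_0=\ell_0$. For $t\ge1$, the link row gives $\vx(S_{t,0})\le d_{t-1}/\rho$, and the trap rows give $\vx(S_{t,k})\le1/h$ for $1\le k\le K$. Thus
\[
d_t=\ell_t+\sum_{k=0}^K\vx(S_{t,k})\le\ell_t+\frac Kh+\frac{d_{t-1}}{\rho}.
\]
Multiplying by $\rho^t$ and summing gives $\rho^Md_M\le\sum_{t=0}^M\ell_t+MK/h$. The last row gives $d_M\ge1-1/h$, and $\rho^M\ge1/2$ by Bernoulli's inequality. Hence
\[
\sum_{t=0}^M\ell_t\ge\frac12-\frac{MK+1}{h}\ge\frac38,
\]
which means that $\opt(\mB^-)\le M+1-\frac38$.

Finally, \eqref{eq:opt} gives $1/\opt(\mA^\pm)=1+(M+1)/\opt(\mB^\pm)$. This equals $2$ for $\mA^+$, and is at least $2+\frac{3}{8(M+1)}\ge2+12\epsilon$ for $\mA^-$.
\end{proof}

\subsection{The Traps and the Number of Rounds}

Associate the set $S_{t,k}$ with the secret row $(t,k)$, and let $\mathcal{F}_s$ denote the list of sets associated with the first $s$ secret rows. The sets $S_{t,0},\dots,S_{t,K}$ determine $G_t$, so $\mathcal{F}_s$ determines $\mA^{[s]}$. The next lemma says that a query chosen from $\mathcal{F}_s$ is very unlikely to see beyond the next secret row.

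\begin{lemma}\label{lemma:main}(Main Lemma.)
Let $0\le s<R$. Condition on $\mathcal{F}_s$ and fix a non-zero $\vx\ge\zeros$. With conditional probability at least $1-\frac{1}{20QR}$, the $(\gamma,\sigma)$-oracle gives the same answer at $\vx$ for $\mA^+$, $\mA^-$ and $\mA^{[s+1]}$.
\end{lemma}

We first derive the lower bound for trust regions from this lemma.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:range}, and consider $Q$-parallel algorithms that access a matrix in $\cH$ through the $(\gamma,\sigma)$-oracle. They need more than $R$ rounds to $\epsilon$-estimate \eqref{eq:P}, and at least $R$ rounds to $\epsilon$-solve it, where $R\ge\frac{\log n}{1440\,\gamma\epsilon}$.
\end{theorem}
\begin{proof}
Take an estimation algorithm with at most $R$ rounds and fix its coins. Consider a reference run in which the queries of round $r$ are answered by the oracle for $\mA^{[r]}$. In this run, the queries of round $r$ are determined by $\mathcal{F}_{r-1}$. Apply Lemma~\ref{lemma:main} with $s=r-1$ to each of them. By a union bound over at most $QR$ queries, with probability at least $19/20$ every answer in the reference run is the correct answer for both $\mA^+$ and $\mA^-$. By induction on the rounds, the true runs on $\mA^+$ and on $\mA^-$ then coincide with the reference run, and return the same number.

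With probability at least $9/10$, this happens together with the event of Lemma~\ref{lemma:gap}. Since $1+6\epsilon>\frac{1+\epsilon}{1-\epsilon}$, the common output is then wrong for at least one of the two matrices. Averaged over the coins, the labels and a uniformly random sign, the success probability is at most $0.55$. So it is below $2/3$ on some matrix in $\cH$.

An algorithm that $\epsilon$-solves \eqref{eq:P} can query its output $\vx$ in one more round and return the estimate $\innp{\ones,\vx}/N_\mA(\vx)$. It therefore needs at least $R$ rounds.
\end{proof}

\paragraph{Proof of the Main Lemma.}
There are three steps. The public rows force every query to be spread out relative to its congestion, so its mass on each random set is concentrated. The geometric label probabilities then make all later sets lighter than the next trap. Finally, light sets give invisible rows.

\begin{proof}[Proof of Lemma~\ref{lemma:main}]
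Let $(t,k)$ be secret row $s+1$, and write $N=N_{\mB^{[s+1]}}$. All probabilities and expectations are conditional on $\mathcal{F}_s$. The oracle is invariant under scaling of $\vx$, so we may assume that
\[
\max\Big\{\max_{0\le u\le M}\vx(V_u),\ \Lambda\|\vx\|_\infty\Big\}=1.
\]
In particular, $N(\vx)\ge1$.

\emph{Concentration.} The conditioning restricts each label separately, so the labels remain independent. In every block, $\sum_{j\in V_u}x_j^2\le1/\Lambda$. Let $\xi=\sigma e^{-\gamma}/(2h)$. By Hoeffding's inequality,
\[
\Pr\big[|\vx(S_{u,l})-\mathbb{E}\,\vx(S_{u,l})|>\xi\big]\le2e^{-2\xi^2\Lambda}=\frac{1}{20QR^2}.
\]
There are $R$ pairs with $1\le u\le M$ and $1\le l\le K+1$. So with probability at least $1-\frac{1}{20QR}$, all these deviations are at most $\xi$. Assume this from now on.

\emph{Later sets are light.} Call $S_{u,l}$ a \emph{later set} if $l\ge1$ and $(u,l)$ follows $(t,k)$ lexicographically. The later sets include $G_u$ for every $u\ge t$. We claim that each later set satisfies
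\begin{equation}\label{eq:light}
h\,\vx(S_{u,l})\le e^{-5\gamma}N(\vx)+2h\xi.
\end{equation}
If $u>t$ or $k=0$, the labels of $V_u$ are independent of $\mathcal{F}_s$. Then $h\,\mathbb{E}\,\vx(S_{u,l})=e^{-5\gamma l}\vx(V_u)\le e^{-5\gamma}$, and \eqref{eq:light} follows. Otherwise $u=t$ and $1\le k<l$. Each coordinate of $V_t$ either is known to have a label below $k$, or is known only to have a label at least $k$. In both cases its probability of having label $l$ is $e^{-5\gamma(l-k)}$ times its probability of having label $k$. Hence
\[
\vx(S_{t,l})\le e^{-5\gamma}\,\mathbb{E}\,\vx(S_{t,k})+\xi\le e^{-5\gamma}\vx(S_{t,k})+2\xi.
\]
The trap row $h\ones_{S_{t,k}}$ belongs to $\mB^{[s+1]}$, so $h\,\vx(S_{t,k})\le N(\vx)$. This proves \eqref{eq:light}.

Now let $\vx\le\vx'\le e^\gamma\vx$, so that $N(\vx')\ge N(\vx)\ge1$. By \eqref{eq:light}, every later set $S$ satisfies
\begin{equation}\label{eq:light2}
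h\,\vx'(S)\le(e^{-4\gamma}+\sigma)N(\vx')\le(1-2\sigma)N(\vx'),
\end{equation}
where we used $e^{-4\gamma}\le e^{-4\sigma}\le1-3\sigma$.

\emph{Later rows are invisible.} We check that every row of $\mB^\pm$ outside $\mB^{[s+1]}$ has load at most $(1-2\sigma)N(\vx')$ at $\vx'$. For the trap rows and the last row, this follows from \eqref{eq:light2}. A remaining link row $(u,0)$ has $u>t$, so $G_{u-1}$ is a later set. Its load is at most
\[
\vx'(G_{u-1})+\Big(1-\frac1{2M}\Big)\vx'(V_u)\le\Big(\frac1h+1-\frac1{2M}\Big)N(\vx')\le\Big(1-\frac1{4M}\Big)N(\vx'),
\]
and $\frac{1}{4M}\ge8\epsilon\ge2\sigma$.

Passing from $\mB$ to $\mA$ multiplies every load by $M+1$ and adds $\innp{\ones,\vx'}$. The block rows give $\innp{\ones,\vx'}\le(M+1)N(\vx')$, so the relative slack of a row is at worst halved. Thus, at every point $\vx'$ of the box, every row of $\mA^\pm$ outside $\mA^{[s+1]}$ has load at most
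\[
(1-\sigma)N_{\mA^{[s+1]}}(\vx')<e^{-\sigma}N_{\mA^{[s+1]}}(\vx').
\]
These rows are invisible, and they do not affect the congestion anywhere in the box. The three matrices therefore have the same visible rows.
\end{proof}

\subsection{The Smoothed Packing Objective}

Write $f_\alpha(\vx)=F_\alpha(\vx)-\innp{\ones,\vx}$. A \emph{$\delta$-accurate oracle of order $b$} returns $F_\alpha(\vx)$ and all partial derivatives of $F_\alpha$ at $\vx$ of order at most $b$, each within a factor $e^{\pm\delta}$. An algorithm is required to work with every such oracle. Recall that $Z=\frac{\log(nQ)}{\alpha\epsilon}$.

\begin{theorem}\label{thm:falpha}
For every integer $b\ge1$ there is $c>0$ with the following property. Let $\epsilon\le c$, $\alpha\le\epsilon/\log n$, $n^{-b}\le\delta\le1$ and $Z\le n^c$. Suppose that a $Q$-parallel algorithm, given a $\delta$-accurate oracle of order $b$, $\epsilon$-estimates or $\epsilon$-solves the problem $\min_{\vx\ge\zeros}f_\alpha(\vx)$ for every $\mA\in[1,n]^{2n\times n}$. Then it uses at least
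\[
\frac{c\,\log n}{\alpha\epsilon\,\log(Z/\delta)}
\]
rounds. The same holds if it uses the oracle to $\epsilon$-estimate or $\epsilon$-solve \eqref{eq:P}.
\end{theorem}
\begin{proof}
Let $\gamma=22b\,\alpha\log(Z/\delta)$ and $\epsilon'=44b^2\epsilon$. For small enough $c$ we have $1\le\log(Z/\delta)\le2b\log n$, and so $\alpha\le\gamma\le\epsilon'\le1/64$. The parameters $(n,Q,\gamma,\epsilon')$ then satisfy \eqref{eq:range}, with $\sigma=\gamma$ and $P\le Z$. The matrices in the corresponding family $\cH$ have at most $Z^2$ secret rows, and their entries lie in $[1,Z^9]$.

For $0\le r\le b$, a partial derivative of $F_\alpha$ of order $r$ is a known positive multiple of
\[
\sum_iA_{ij_1}\cdots A_{ij_r}(\mA\vx)_i^{q-r},\qquad\text{where }q-r\ge\frac{1}{2\alpha}.
\]
Answer the query by keeping only the terms of the public rows and the visible rows. This takes one call to the $(\gamma,\gamma)$-oracle. A row of largest load is kept, and contributes at least $N_\mA(\vx)^{q-r}$. Every omitted row is secret and has load below $e^{-\gamma}N_\mA(\vx)$. The ratio of the omitted sum to the kept sum is therefore at most
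\[
Z^2\cdot Z^{9b}\cdot e^{-\gamma/(2\alpha)}=Z^{2+9b}(\delta/Z)^{11b}\le\delta.
\]
So these answers are $\delta$-accurate.

Since $m^{\alpha}=(2n)^\alpha\le e^{2\epsilon}$, Part~\ref{it:approx} of Proposition~\ref{prop:smoothing} shows that a point with $f_\alpha(\vx)\le(1-\epsilon)f_\alpha^*$ is a $3\epsilon$-solution of \eqref{eq:P}. It also shows that an $\epsilon$-estimate $v$ of $f_\alpha^*$ gives the $3\epsilon$-estimate $((1+\alpha)|v|)^{1/(1+\alpha)}$ of $\opt$. As $3\epsilon\le\epsilon'$, Theorem~\ref{thm:main} applies in all cases, and the number of rounds is at least $\frac{\log n}{1440\,\gamma\epsilon'}$.
\end{proof}

The same family $\cH$ gives the same bound if the parameter of $f_\alpha$ is decreased, since both estimates in the proof only improve. It is therefore harmless that the choice $\alpha=\Theta(\frac{\epsilon}{\log n})$ of \cite{DO17} depends mildly on the width of the instance.

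\begin{remark}
For rational inputs, some limit on precision is unavoidable in a model that does not charge for computation. If $q$ is an integer and $\mA$ is rational, then $f_\alpha$ is a polynomial with rational coefficients. Its exact value at one point with algebraically independent coordinates determines it completely.
\end{remark}

\begin{remark}
The exponential penalty $\mu\sum_ie^{((\mA\vx)_i-1)/\mu}$ with $\mu\le\epsilon/\log n$, used in \cite{AK09,AO15,AO19}, behaves in the same way. Suppose that its value and first partial derivatives are reported with error $n^{-b}(1+v)$ on a quantity $v$. Take $\gamma=\epsilon'=C\epsilon$ for a large $C=C(b)$, and let $\epsilon$ be small. If $N_\mA(\vx)\ge\frac12$, an invisible row has load below $N_\mA(\vx)-\gamma/4$, so its exponential is at most $n^{-C/4}$ times the largest one. If $N_\mA(\vx)<\frac12$, every exponential is at most $n^{-1/(2\epsilon)}$. In both cases the invisible rows can be omitted. Within the range \eqref{eq:range}, solving \eqref{eq:P} from this oracle thus takes $\Omega(\frac{\log n}{\epsilon^2})$ rounds.
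\end{remark}

\subsection{Local Smoothness and Exact Oracles}

Theorem~\ref{thm:falpha} needs inexact answers because every row contributes to $f_\alpha$, and it needs small $\alpha$ because $f_\alpha$ distorts the optimal value. For the class $\cS_\alpha$, a different smoothing removes both restrictions. For a matrix $\mA$ with all entries in $[1,W]$, define
\begin{equation}\label{eq:envelope}
F_\mA(\vx)=\frac1q\min\Big\{\sum_{j:\,x_j>0}x_j^qz_j^{1-q}\ :\ \vz\ge\zeros,\ \mA\vz\le\ones\Big\},\qquad f_\mA(\vx)=F_\mA(\vx)-\innp{\ones,\vx},
\end{equation}
where $0^{1-q}=+\infty$. This is a Moreau-type envelope of the packing polytope, in the spirit of \cite{Teb92}, with a power divergence in place of the squared distance.

\begin{lemma}\label{lemma:envelope}(Multiplicative envelope.)
The function $f_\mA$ belongs to $\cS_\alpha(n,W)$, and its minimum is $-\frac{\opt(\mA)}{1+\alpha}$. Moreover, let $\gamma\ge\frac{\log W}{q}$, let $\vx\ne\zeros$, and let $\mA'$ consist of the rows returned by the $(\gamma,0)$-oracle at $\vx$. Then $f_\mA=f_{\mA'}$ on a neighborhood of $\vx$.
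\end{lemma}
\begin{proof}
The summand in \eqref{eq:envelope} is the closed perspective of $x\mapsto x^q$, so it is jointly convex and lower semicontinuous in $(x_j,z_j)$. Hence the minimum is attained and $F_\mA$ is convex. It is clearly finite, non-decreasing and homogeneous of degree $q$, and $qF_\mA(\ve_j)=(\max_iA_{ij})^{q-1}\in[1,W^q]$. Let $\vz$ be a minimizer for some $\vx>\zeros$. Then
\[
F_\mA(\vx')\le\frac1q\sum_j(x_j')^qz_j^{1-q}\quad\text{for all }\vx'\ge\zeros,
\]
with equality at $\vx'=\vx$. A convex function that is touched from above by a differentiable function at an interior point is differentiable there, with the same gradient. So $\nabla_jF_\mA(\vx)=(x_j/z_j)^{q-1}$, and the displayed inequality is exactly \eqref{eq:ms}.

For fixed $z\ge0$, the minimum of $\frac1qx^qz^{1-q}-x$ over $x\ge0$ is $-\frac{z}{1+\alpha}$, attained at $x=z$. Minimizing first over $\vx$ and then over $\vz$ gives the stated minimum of $f_\mA$.

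For the last claim, let $I(\vx)$ be the set of rows visible at $\vx\ne\zeros$. Take a minimizer $\vz$ with the same support as $\vx$. By the KKT conditions, there is a non-zero $\vy\ge\zeros$, supported on rows with $(\mA\vz)_i=1$, such that
\[
(x_j/z_j)^q=(\mA^T\vy)_j\quad\text{whenever }x_j>0.
\]
The right-hand side lies between $\innp{\ones,\vy}$ and $W\innp{\ones,\vy}$. Therefore $\vx'=(W\innp{\ones,\vy})^{1/q}\vz$ satisfies $\vx\le\vx'\le W^{1/q}\vx\le e^\gamma\vx$. The rows in the support of $\vy$ attain $N_\mA(\vx')$, so they belong to $I(\vx)$. The KKT conditions are also sufficient, so deleting any rows outside $I(\vx)$ leaves $F_\mA(\vx)$ unchanged.

By compactness of $[1,e^\gamma]^n$, the set of queries at which a given row is visible is closed in $\mathbb{R}^n_+\setminus\{\zeros\}$. Hence $I(\hat\vx)\subseteq I(\vx)$ for all $\hat\vx$ near $\vx$. The previous paragraph, applied to $\hat\vx$, now gives $F_\mA(\hat\vx)=F_{\mA'}(\hat\vx)$.
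\end{proof}

\begin{theorem}\label{thm:class}
Let $\alpha\le1/2$, $\epsilon\le1/64$ and $Z\le n^{1/240}$, and fix any local oracle. A $Q$-parallel algorithm that $\epsilon$-estimates or $\epsilon$-solves $\min_{\vx\ge\zeros}f(\vx)$ for every $f\in\cS_\alpha(n,n)$ uses at least
\[
\frac{\log n}{34560\,\alpha\epsilon\log Z}=\Omega\Big(\frac{1}{\alpha\epsilon}\Big)
\]
rounds.
\end{theorem}
\begin{proof}
Let $\gamma=24\alpha\log Z$. Then $\alpha\le\gamma\le\frac{\log n}{20}$ and $P\le Z$, so \eqref{eq:range} holds. The matrices in $\cH$ have entries in $[1,W]$, for $W=e^{2\gamma}Z^8\le n$. Since $\frac1q\le\min\{\frac13,\alpha\}$,
\[
\frac{\log W}{q}\le\frac{2\gamma}{3}+8\alpha\log Z=\gamma.
\]
Run the algorithm on $f_\mA$ for $\mA\in\cH$. By Lemma~\ref{lemma:envelope} and locality, the answer at $\vx$ equals the answer for $f_{\mA'}$, which also belongs to $\cS_\alpha(n,n)$. So one call to the $(\gamma,\sigma)$-oracle answers each query exactly.

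An $\epsilon$-estimate of $f_\mA^*$, multiplied by $-(1+\alpha)$, is an $\epsilon$-estimate of $\opt(\mA)$. If the algorithm returns a point instead, one more call to the $(\gamma,\sigma)$-oracle gives the value of $f_\mA$ at that point, and this value is an $\epsilon$-estimate of $f_\mA^*$. In either case Theorem~\ref{thm:main} shows that the algorithm uses at least $R\ge\frac{\log n}{1440\,\gamma\epsilon}$ rounds.
\end{proof}

\section{Matching Algorithms and Convergence Analysis}\label{sec:upper}

The algorithms in this section are deterministic and make one query per round. They are built from known ideas, and we analyze them to show that the lower bounds are tight in the models for which they were proved.

\subsection{Trust-Region Steps}

The first algorithm is an entropic proximal-point method. Its optimality conditions reproduce the truncated gradient of \cite{AO15,DO17}.

\begin{theorem}\label{thm:upper-tr}
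With $T=\lceil\frac{2\log(nW)}{\gamma\epsilon}\rceil$ calls to the $(\gamma,0)$-oracle, one can find $\bar\vx,\bar\vy\ge\zeros$ such that $\mA\bar\vx\le\ones$, $\innp{\ones,\bar\vx}\ge(1-\epsilon)\opt$, $\mA^T\bar\vy\ge(1-\epsilon)\ones$ and $\innp{\ones,\bar\vy}\le\opt$.
\end{theorem}
\begin{proof}
Let $\beta=\gamma/2$, and start from the feasible point $\frac{1}{nW}\ones$. From a feasible $\vx>\zeros$, move to
\[
\vx^+=\arg\max\Big\{\innp{\ones,\vz}-\frac1\beta\sum_j\Big(z_j\log\frac{z_j}{x_j}-z_j\Big)\ :\ \mA\vz\le\ones,\ \vz\ge e^{-\beta}\vx\Big\}.
\]
The KKT conditions give $\vy\ge\zeros$, supported on rows with $(\mA\vx^+)_i=1$, such that for $\vg=\mA^T\vy$,
\[
x_j^+=x_je^{-\beta\tau_j},\qquad\tau_j=\min\{g_j-1,1\}\in[-1,1].
\]
So $\vx^+$ lies in the box $[e^{-\beta}\vx,e^\beta\vx]$, and both $\vx^+$ and $\vy$ can be computed from one query at $e^{-\beta}\vx$.

Feasibility of $\vx$ gives $\innp{\vg,\vx}\le\innp{\ones,\vy}=\innp{\vg,\vx^+}$. Since $g_j\tau_j\ge g_j-1$,
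\[
0\ge\sum_jg_jx_j^+(e^{\beta\tau_j}-1)\ge\beta\sum_jx_j^+(g_j-1)=\beta\big(\innp{\ones,\vy}-\innp{\ones,\vx^+}\big).
\]
Let $\bar\vx$ and $\bar\vy$ be the averages of $\vx^+$ and $\vy$ over the $T$ steps. Then $\bar\vx$ is feasible and $\innp{\ones,\bar\vy}\le\innp{\ones,\bar\vx}\le\opt$. Each step has $\log(x_j^+/x_j)\ge\beta(1-g_j)$, and feasible points are at most $\ones$. Summing over the steps gives $\beta T(1-(\mA^T\bar\vy)_j)\le\log(nW)$, so $\mA^T\bar\vy\ge(1-\epsilon)\ones$. Weak duality now yields $\innp{\ones,\bar\vx}\ge\innp{\ones,\bar\vy}\ge(1-\epsilon)\opt$.
\end{proof}

For $W\le\mathrm{poly}(n)$ and within the range \eqref{eq:range}, Theorems~\ref{thm:main} and~\ref{thm:upper-tr} show that the $(\gamma,0)$-oracle has round complexity $\Theta(\frac{\log n}{\gamma\epsilon})$. By the comparison after Definition~\ref{def:oracle}, the $(0,\epsilon)$-oracle, which reveals the nearly tight constraints, has round complexity $\Theta(\frac{\log n}{\epsilon^2})$.

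\subsection{Multiplicative Gradient Steps}

The second algorithm minimizes the upper bound on $f$ given by \eqref{eq:ms}. For $f_\alpha$ it is, up to normalization, the iteration that Arimoto \cite{Ari76} introduced to compute error exponents.

\begin{theorem}\label{thm:upper-smooth}
Let $f\in\cS_\alpha(n,W)$ and $\delta\le\epsilon/8$. With $T=\lceil\frac{12\log(nW)}{\alpha\epsilon}\rceil$ evaluations of $\nabla F$, each accurate to a factor $e^{\pm\delta}$ in every coordinate, one can find $\bar\vx$ with $f(\bar\vx)\le(1-\epsilon)f^*$.
\end{theorem}
\begin{proof}
At $\vx>\zeros$, let $\vg=\nabla F(\vx)$. Taking $\vx'=\ve_j$ in \eqref{eq:ms} shows that $g_j>0$. Multiplying the oracle's answer by $e^\delta$ gives $\tilde\vg$ with $\vg\le\tilde\vg\le e^{2\delta}\vg$. Start from $(nW)^{-2}\ones$ and iterate $x_j^+=x_j\tilde g_j^{-\alpha}$.

Every iterate satisfies $qF(\vx)\le\innp{\ones,\vx}$. For the initial point this follows from \eqref{eq:norm} and $q\ge2$. For the later ones, \eqref{eq:ms} and $\alpha q=1+\alpha$ give
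\[
qF(\vx^+)\le\sum_jx_jg_j\tilde g_j^{-1-\alpha}\le\innp{\ones,\vx^+}.
\]
This invariant has two consequences. By Euler's identity, $\innp{\ones-\vg,\vx}\ge0$. By \eqref{eq:norm}, $\|\vx\|_\infty^q\le n\|\vx\|_\infty$, and so $\|\vx\|_\infty\le n$.

Let $\vx^*$ minimize $f$, and let $V=\innp{\ones,\vx^*}$. Optimality along the ray through $\vx^*$ gives $qF(\vx^*)=V$, so $V=(1+\alpha)|f^*|\le2|f^*|$. Using $-\log\tilde g_j\ge1-g_j-2\delta$, and then the convexity of $f$,
\[
\frac1\alpha\sum_jx_j^*\log\frac{x_j^+}{x_j}\ge\innp{\ones-\vg,\vx^*}-2\delta V\ge\innp{\ones-\vg,\vx^*-\vx}-2\delta V\ge f(\vx)-f^*-2\delta V.
\]
Over $T$ steps, the left-hand side sums to at most $3V\log(nW)/\alpha$. The average $\bar\vx$ of the $T$ query points therefore satisfies
\[
f(\bar\vx)-f^*\le V\Big(\frac{3\log(nW)}{\alpha T}+2\delta\Big)\le\epsilon|f^*|.\qedhere
\]
\end{proof}

\subsection{Covering from Nearly Tight Constraints}

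Finally, we show that the covering counterpart of the $(0,\epsilon)$-oracle allows the accelerated rate. Let $\nu(\vy)=\min_j(\mA^T\vy)_j$. Solving \eqref{eq:C} is equivalent to maximizing $\nu$ over the probability simplex, and we denote the maximum by $\nu^*$. The step below is a convex combination in the style of \cite{PST95}.

\begin{proposition}\label{prop:covering}
Let $0<\sigma\le1$ and $0<\epsilon\le1/2$. Suppose that a query at $\vy$ reveals every column $j$ of $\mA$ with $(\mA^T\vy)_j\le e^\sigma\nu(\vy)$. Then $O(\frac{\log(m/\epsilon)}{\sigma})$ queries suffice to find $\vy$ in the simplex with $\nu(\vy)\ge(1-\epsilon)\nu^*$.
\end{proposition}
\begin{proof}
Start from $\frac1m\ones$, where $\nu\ge\nu^*/m$. At a point $\vy$, write $\nu=\nu(\vy)$. Choose $\vz$ in the simplex to maximize the minimum of $(\mA^T\vz)_j$ over the revealed columns. This maximum is at least $\nu^*$. Let $\tau=\sigma/3$ and $\vy^+=(1-\tau)\vy+\tau\vz$.

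A revealed column has $(\mA^T\vy^+)_j\ge\nu+\tau(\nu^*-\nu)$. Any other column has $(\mA^T\vy^+)_j\ge(1-\tau)e^\sigma\nu\ge(1+\tau)\nu$. Hence $\nu(\vy^+)\ge\nu+\tau\min\{\nu,\nu^*-\nu\}$. So $\nu$ grows by a factor $1+\tau$ per step until it reaches $\nu^*/2$, and after that $\nu^*-\nu$ shrinks by a factor $1-\tau$ per step.
\end{proof}

The step $\vy\mapsto(1-\tau)\vy+\tau\vz$ can multiply a small coordinate by a huge factor. An unseen covering constraint only benefits from this, whereas an unseen packing constraint can be violated by a huge factor. The traps of Algorithm~\ref{algo:hard} exploit this difference.

\end{document}
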